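# Tight Memory–Regret Tradeoff for Bandit Convex Optimization with Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit convex optimization (BCO) in which each loss value arrives up to $d$ rounds late and the player can carry only $S$ bits from one round to the next. Let $n$ be the dimension and $T$ the horizon. Wan et al. (2024) decoupled the cost of delay from the cost of bandit feedback, leaving a dimension-free additive term $\sqrt{dT}$. Their algorithm keeps the random direction of every pending query. We determine exactly how much of this storage is needed against an adaptive adversary, up to logarithmic factors. For $S\ge n^2\,\mathrm{polylog}(nT)$ and $T\ge n^3(n+d)$, the minimax regret is
$$\widetilde\Theta\Big(n^{3/2}\sqrt T+\sqrt{dT}+n^2\sqrt{dT/S}\Big).$$
Consequently, for $d\ge n$, the cost of delay is additive only with $\widetilde\Omega(\min\{nd,n^4\})$ bits, and that many suffice. Long delays thus require quartic memory, although quadratic memory is enough without them. The lower bound holds for arbitrary randomized players and an adversary that sees only past actions. Its main idea is to make the loss values pure noise unless the player remembers its queries, and to choose convex losses on which one remembered bit is worth only $1/n$ of a query.

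## 1 Introduction

BCO with delayed feedback is a game of $T$ rounds on a convex set $\mathcal K\subseteq\mathbb R^n$. In round $t$, an adversary fixes a convex loss $f_t$ and the player selects $x_t\in\mathcal K$. The player is told only the number $f_t(x_t)$, and can first use it in round $t+d_t$, where $1\le d_t\le d$. Performance is measured by
$$\mathrm{Reg}(T)=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$

In the first regret bounds for this game, the delay was multiplied by the size of the gradient estimator (Héliou et al., 2020; Bistritz et al., 2022). Wan et al. (2024) removed this interaction by updating in blocks. Against an oblivious adversary they obtained $O(\sqrt nT^{3/4}+\sqrt{dT})$ regret, whose second term is unavoidable even with full information. They also raised the issue of space, since the classical way to handle delay runs $d$ copies of a non-delayed algorithm.

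Delayed bandit algorithms have a space cost of their own. A loss value is a single number, and turning it into a gradient estimate requires the direction in which the query was made. Keeping all pending directions takes $nd$ words, which can far exceed the rest of the algorithm's state. One could hope to avoid this by exploring along coordinates, by quantizing or sketching the directions, or by generating them from a short seed. This leads to our question: how much memory does it take to decouple delay from bandit feedback?

We answer it for adaptive adversaries. Define
$$\Lambda=n^{3/2}\sqrt T+\sqrt{dT}+n^2\sqrt{dT/S}.\tag{1}$$
Our main result is that every $S$-bit player suffers regret $\widetilde\Omega(\min\{\Lambda,T/\sqrt n\})$. We also give an $S$-bit algorithm with regret $\widetilde O(\Lambda)$ for $S\ge n^2\,\mathrm{polylog}(nT)$.

The last term of (1) has a simple meaning. A player with $S$ bits can store a fraction $p\approx S/(nd)$ of its pending queries, and learning from that fraction costs $n^{3/2}\sqrt{T/p}$. The lower bound says that no use of the memory does better than storing a random sample of the queries in full. It rests on two constructions.

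- **Masking the feedback.** The adversary predicts the distribution of the next action. It then adds a random constant to the loss, chosen so that under this prediction the observed value has one fixed distribution. The value is then informative only through what the player remembers about the action.
- **Making short descriptions useless.** For any predicted distribution, we construct a convex loss that depends on its hidden minimizer through a subgaussian feature vector. Remembering $b$ bits about an action then captures only about a $b/n$ fraction of the signal, even if the action itself has a short description.

Masking alone would limit the player to about $S$ useful queries in every $d$ rounds. The second construction reduces this to $S/n$, which is tight.

## 2 Related work

### 2.1 BCO with and without delays

Flaxman et al. (2005) obtained $T^{3/4}$ regret from one-point gradient estimates, and Bubeck et al. (2021) obtained $\mathrm{poly}(n)\sqrt T$ regret, up to logarithms, in polynomial time. Building on the online Newton method of Fokkema et al. (2024), Bakhtiari et al. (2026) reached $\widetilde O(n^{3/2}\sqrt T)$ against adaptive adversaries. He and Zhang (2026) attain this rate while storing $O(n^2)$ real numbers.

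Rajaraman and Han (2026) proved a lower bound of order $n^{4/3}\sqrt T$ for stochastic losses. As reported by He and Zhang, mt0-svg (2026) proved a fixed-confidence lower bound of order $n^{3/2}\sqrt T/\log n$ for $T\ge n^{10}$, using the hidden-minimizer construction of Bakhtiari et al. (2025). Our hard losses start from the same geometric idea, and we do not claim the first term of (1) as new.

The $\Omega(\sqrt{dT})$ lower bound and the use of interleaved copies are due to Weinberger and Ordentlich (2002). Ryabchenko et al. (2026a) replaced $dT$ by the total delay in the bound of Wan et al. (2024).

### 2.2 Learning with limited storage

The closest model is that of capacity constraints (Ryabchenko et al., 2026b; Xiang et al., 2026), in which the player may track a limited number of rounds and loses the feedback of all others. In our model every value is delivered and the memory can be used in any way, so it must be proved that feedback is lost.

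Memory–query tradeoffs are known for convex optimization and feasibility problems (Marsden et al., 2022; Blanchard, 2024; Menart et al., 2026). They concern memory up to about $n^2$ bits, beyond which cutting-plane methods apply. Our tradeoff extends to $n^4$ bits. For the experts problem, Peng and Rubinstein (2023) showed that adaptive adversaries increase the memory requirement. The principle that a player with little entropy can be predicted is classical in repeated games (Neyman and Okada, 2000).

## 3 Main results

We first specify the model, and then give the algorithm and the two bounds.

### 3.1 Preliminaries

**Definition 1.** An *$S$-bit player* has states $s_t\in\{0,1\}^S$, with $s_0$ fixed. In round $t$ it computes $(x_t,s_t)$ as an arbitrary measurable function of $t$, the state $s_{t-1}$, fresh private randomness, and the pairs $(k,f_k(x_k))$ with $k+d_k=t$.

The player knows $n,T,d,S$, where $d\le T$ and $S\ge1$. Computation within a round is unrestricted. Past randomness is available only to the extent that it has been stored.

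**Assumption 1.** The action set is the Euclidean unit ball $\mathcal B$. Each $f_t:\mathcal B\to[-1,1]$ is convex and $1$-Lipschitz.

**Assumption 2.** The adversary knows the algorithm, and chooses $f_t$ from $x_1,\dots,x_{t-1}$ and its own randomness. It does not see the player's state.

Throughout, $L=C_0\ln(3nT)$ for a sufficiently large absolute constant $C_0$. The letter $C$ denotes absolute constants that do not depend on $C_0$, and $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $L$. Entropy, mutual information and relative entropy are written $\mathrm H$, $\mathrm I$ and $\mathrm{KL}$, in nats.

The algorithm uses a Lipschitz version of the extension of Fokkema et al. (2024).

**Lemma 1.** Let $c(x)=\max\{1,\|x\|\}$ and $\tilde f_t(x)=c(x)f_t(x/c(x))+3(c(x)-1)$. Then $\tilde f_t$ is convex and $6$-Lipschitz on $\mathbb R^n$, agrees with $f_t$ on $\mathcal B$, and satisfies $\tilde f_t(x)\ge f_t(x/c(x))$.

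### 3.2 Our algorithm

The algorithm combines the blocking of Wan et al. (2024) with random subsampling and the Newton method of Bakhtiari et al. (2026). Like He and Zhang (2026), we decide restarts from one scalar evaluated at the new center, so no history is stored. Set
$$p=\min\Big\{1,\frac S{ndL^3}\Big\},\qquad \rho=20\sqrt{dT}+L^5n^{3/2}\sqrt{T/p},$$
$$r=nL^3,\qquad \eta=\frac{r^2}\rho,\qquad\lambda=\frac1{rL}.$$

Divide time into blocks of $d$ rounds. One copy of Algorithm 1 plays the odd blocks and another plays the even blocks. Each copy therefore receives all feedback from a block before its next block starts.

**Algorithm 1 (Subsampled Block Newton, one copy).**

1. Initialize the functions $\hat V(x)=\rho(1+\|x\|^2)$ and $\hat\ell(x)=0$. Write $\hat A=\frac12\nabla^2\hat V$ and $y=\arg\min_{x\in\mathbb R^n}\{\hat V(x)/2+\hat\ell(x)\}$.
2. At the start of each of its blocks, the copy reinitializes if $\hat A\not\succeq\rho I/2$ or $\hat V(y)>30\rho$. It then freezes $y$ and $\Sigma=(\eta\hat A)^{-1}$ for this block.
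3. In round $t$, draw $u_t\sim N(0,I)$, set $z_t=y+\Sigma^{1/2}u_t$, and play $z_t/c(z_t)$. Store $(t,u_t)$ with probability $p$.
4. When the value of a stored round $t$ arrives, compute
$$\hat g_t=\frac{\tilde f_t(z_t)}p\Sigma^{-1/2}u_t,\qquad \hat H_t=\frac{\tilde f_t(z_t)}p\Sigma^{-1/2}(u_tu_t^\top-I)\Sigma^{-1/2}.$$
Add $\langle\hat g_t,x-y\rangle$ to $\hat\ell(x)$, add $\lambda(x-y)^\top\hat H_t(x-y)$ to $\hat V(x)$, and delete the record. Ignore all other values.

Numbers are stored with $O(L^2)$ bits. If the storage overflows, the player selects $0$ in all remaining rounds.

### 3.3 Theoretical guarantees

**Theorem 1.** Let $d_t=d$ for all $t$. For every $S$-bit player, there is an adversary satisfying Assumptions 1 and 2 such that
$$\mathbb E[\mathrm{Reg}(T)]\ge L^{-9}\min\Big\{\frac T{\sqrt n},\ n^{3/2}\sqrt T+\sqrt{dT}+n^2\sqrt{\frac{dT}S}\Big\}.$$

**Theorem 2.** Let $S\ge n^2L^4$. The algorithm of Section 3.2 is an $S$-bit player. Under Assumptions 1 and 2, for any delays $d_t\le d$, it satisfies
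$$\mathbb E[\mathrm{Reg}(T)]\le C\Big(\sqrt{dT}+L^5n^{3/2}\sqrt T+L^7n^2\sqrt{\frac{dT}S}\Big).$$

**Remark.** If $S\ge n^2L^4$ and $T\ge n^3(n+d)$, then $\Lambda\le3T/\sqrt n$, so the minimax regret is $\widetilde\Theta(\Lambda)$. The memory term is dominated by the other two exactly when $S\gtrsim n\min\{d,n^3\}$. Thus, for delays up to $n^3$, optimal regret requires as much memory as the entire buffer of pending queries, up to logarithms. With the $\widetilde\Theta(n^2)$ bits of a Newton method, delay costs $n\sqrt{dT}$ instead of $\sqrt{dT}$.

**Remark.** For example, take $T=n^8$ and $d=n^5$. The bound of Wan et al. (2024) is then $O(\sqrt{dT})=O(n^{13/2})$. Against an adaptive adversary, the minimax regret is $\widetilde\Theta(n^{17/2}/\sqrt S)$ for $n^2L^4\le S\le n^4$. It reaches their bound only at quartic memory.

**Remark.** Theorem 1 makes no claim about oblivious adversaries. In that setting, the analysis of Wan et al. uses only pairwise independence of the directions within a block, so they can be generated from a short seed. An adaptive adversary can learn such a seed from the actions.

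## 4 Analysis

This section proves Theorem 1. The proofs of Lemmas 1–3 and Theorem 2 are in the appendix.

### 4.1 Proof of Theorem 1

We need two lemmas. The first provides the masking noise.

**Lemma 2.** There is a probability density $\gamma>0$ on $\mathbb R$, with $\int_{|o|>z}\gamma\le Ce^{-\sqrt z/C}$, that has the following property. Fix a distribution $\pi$ on $\mathcal B$. To each measurable $f:\mathcal B\to[-1,1]$ one can assign a density $\nu_f\le2\gamma$ so that the kernels $k_f(o|x)=\nu_f(o-f(x))$ satisfy the following.

(a) $\mathbb E_{X\sim\pi}k_f(o|X)=\gamma(o)$ and $|k_f(o|x)-\gamma(o)|\le\gamma(o)/4$.

(b) $|k_{f'}(o|x)-k_f(o|x)|\le C\gamma(o)\big(|f'(x)-f(x)|+\mathbb E_\pi|f'-f|\big)$.

(c) Suppose $\Phi:\mathcal B\to\mathbb R^n$ satisfies
$$\|\Phi\|\le2,\qquad \mathbb E_\pi e^{\langle\Phi,w\rangle}\le e^{\kappa^2\|w\|^2/2}\quad\text{for all }w.\tag{2}$$
For every $f$ and every distribution $q$, there are vectors $b_q(o)$ with $\|b_q(o)\|^2\le C\min\{1,\kappa^2\mathrm{KL}(q\|\pi)\}$ such that, whenever $f'=f+\langle\Phi,w\rangle$ takes values in $[-1,1]$,
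$$\Big|\frac{\mathbb E_{X\sim q}[k_{f'}(o|X)-k_f(o|X)]}{\gamma(o)}-\langle b_q(o),w\rangle\Big|^2\le C\|w\|^4\min\{1,\mathrm{KL}(q\|\pi)\}.$$

The second provides the convex losses. Let $h(u)=\|u\|^2/2$ for $\|u\|\le1$, and $h(u)=\|u\|-1/2$ otherwise.

**Lemma 3.** There is an absolute constant $K$ for which the following holds. Let $0<\tau\le K^{-3}$, $\kappa=K\tau$ and $\delta=K^2\tau$. For every distribution $\pi$ on $\mathcal B$ and every $\mu$ with $\|\mu\|\le2$, there are a $\pi$-preserving Markov kernel $Q$ on $\mathcal B$ and a map $\Phi$ satisfying (2), with this property. For any $v$ with $\|v\|\le1$, put
$$\mathcal G=\{x\in\mathbb R^n:|\langle x-\mu,v\rangle|\le\tau\|x-\mu\|\},$$
$$F^v(x)=\delta h\Big(\frac{x-\mu}\delta\Big)-\delta\kappa\langle\Phi(x),v\rangle.$$
Then there is a convex $2$-Lipschitz function $F$ on $\mathbb R^n$ such that, for all $x\in\mathcal B$:

(a) $F(x)-F(\mu+v)\ge\kappa(\|v\|^2-1/16)$ if $x\in\mathcal G$, and $F(x)-F(\mu+v)\ge-C\kappa$ in any case.

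(b) $|F(x)|\le4$, $|F^v(x)|\le4$, and $|F(x)-F^v(x)|\le C\big(\mathbf 1\{x\notin\mathcal G\}+Q(x,\mathcal G^c)\big)$.

Note that $Q$ and $\Phi$ do not depend on $v$.

**Easy cases.** Divide time into blocks of $d$ rounds. The losses $\pm\langle e_1,x\rangle$, with an independent random sign for each block, force regret $\Omega(\sqrt{dT})$. This accounts for the middle term of $\Lambda$. It also proves the theorem if $T<nd$, since then $\sqrt{dT}\ge T/\sqrt n$, and if $n<L^4$, since then $\Lambda\le3L^8\sqrt{dT}$.

We therefore assume $T\ge nd$ and $n\ge L^4$, and set
$$\tau=\frac L{\sqrt n}\le\frac1L,\qquad N=\tau^6T\min\Big\{1,\frac{\tau^2S}d\Big\},\qquad\alpha=\min\Big\{\frac14,\sqrt{\frac n{LN}}\Big\}.$$
We describe the losses multiplied by $L^3$ and enforce boundedness at the end. Until then, the player's maps are extended arbitrarily to all real feedback values.

**The adversary.** Draw $\theta$ uniformly from $\{\pm1/\sqrt n\}^n$. The adversary keeps a center $\mu$, initially $0$ and constant within each block. Write $v=\theta-\mu$.

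The values that arrive during a block come from the preceding block, so the adversary knows them. Given these values, let $P_\sigma$ be the law of the block's action sequence when the player starts the block in state $\sigma$. Put
$$\bar P=2^{-S}\sum_\sigma P_\sigma .$$
Let $\pi_t$ be the conditional law of $x_t$ under $\bar P$, given the earlier actions of the block.

Each block starts in *active* mode. In an active round, the adversary does the following.

1. It applies Lemma 3 to $(\pi_t,\mu,v)$, obtaining $Q_t,\Phi_t,F_t$.
2. It selects the loss $\alpha F_t+\zeta_t$, where the constant $\zeta_t$ is drawn from the density $\nu_{\alpha F_t}$ of Lemma 2 for $\pi_t$.
3. After seeing $x_t$, it draws two probes $x_t'\sim\pi_t$ and $x_t''\sim Q_t(x_t,\cdot)$. It raises an *alarm* if one of $x_t,x_t',x_t''$ is outside $\mathcal G$.

At an alarm, let $z$ be the first of these three points outside $\mathcal G$, and let $\epsilon$ be the sign of $\langle z-\mu,v\rangle$. Round $\epsilon(z-\mu)/\|z-\mu\|$ to a point $e$ of a fixed $\tau/4$-net of the unit sphere, of size at most $(12/\tau)^n$. The remaining losses of the block are independent constants drawn from $\gamma$, and the next block uses the center $\mu+\tau e/2$. This correction of a public estimate is in the spirit of Hardt and Rothblum (2010).

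Since $\langle e,v\rangle\ge3\tau/4$, each alarm reduces $\|v\|^2$ by at least $\tau^2/2$. Hence $\|v\|\le1$ and $\|\mu\|\le2$ throughout, and there are at most $2/\tau^2$ alarms.

For block $m$, let $j_m$ record the round of the alarm, which of the three points caused it, and $\epsilon$. Let $a_m=(j_m,e)$. Both records are empty if there is no alarm. Counting the possible records gives
$$\mathrm H(j_1,j_2,\dots)\le CL/\tau^2,\qquad \mathrm H(a_1,a_2,\dots)\le CnL/\tau^2.\tag{3}$$

**A transcript.** For the analysis, we build a transcript block by block. Before block $m$ we append the answers to some questions about $\theta$. After the block we append $a_m$, the player's state $\sigma_m$ at the end of the block, and the vector $O_m$ of the block's loss values.

The questions use an auxiliary point $\mu'$, initially $0$. As long as some unit vector $w$ satisfies
$$\Pr\big(\langle w,\theta-\mu'\rangle>\tau\mid\text{transcript}\big)>\tau^2,$$
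we append the indicator of this event. If the answer is yes, we replace $\mu'$ by $\mu'+\tau w$. These questions do not affect the game.

Each yes reduces $\|\theta-\mu'\|^2$ by at least $\tau^2$, so there are at most $\tau^{-2}$ of them in total, and $\|\theta-\mu'\|\le1$. Each no removes a point from the finite posterior support, so the questions terminate.

An answer that is yes with probability $\beta>\tau^2$ has entropy at most $\beta\ln(\mathrm e/\beta)\le\beta L$. The expected sum of these probabilities is the expected number of yeses. All answers together therefore contribute at most $L/\tau^2$ to the information about $\theta$.

Let $\mathcal V_m$ be the transcript after the questions preceding block $m$. The stopping rule, applied to $\pm w$, gives $\mathbb E[\langle w,\theta-\mu'\rangle^2\mid\mathcal V_m]\le3\tau^2$ for every unit $w$. Thus
$$\mathrm{Cov}(\theta\mid\mathcal V_m)\preceq3\tau^2I.\tag{4}$$

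The next lemma, proved in Section 4.2, bounds what one block reveals.

**Lemma 4.** For each block $m$,
$$\mathrm I(\theta;a_m,\sigma_m,O_m\mid\mathcal V_m)\le \mathrm H(j_m|\mathcal V_m)+C\tau^4\mathrm H(a_m|\mathcal V_m)+C\Pr(j_m\ne\emptyset)+C\alpha^2\tau^6\min\{d,\tau^2S\}.$$

**Completing the proof.** Let $\mathcal V$ be the final transcript. Each $\mathcal V_m$ contains all earlier alarm records, so the conditional entropies in Lemma 4 sum to at most the joint entropies in (3). The chain rule gives
$$\mathrm I(\theta;\mathcal V)\le C\big(L/\tau^2+\tau^2nL+\alpha^2N\big)\le Cn/L.$$

For a fixed $\mu$, the event $\|\theta-\mu\|\le1/2$ implies $\mu\ne0$ and $\langle\theta,\mu\rangle\ge\frac{\sqrt3}2\|\mu\|$. By Hoeffding's inequality, it has probability at most $e^{-3n/8}$. The final center $\mu_{\rm end}$ is a function of $\mathcal V$, so Fano's inequality yields
$$\Pr(\|\theta-\mu_{\rm end}\|\le1/2)\le\frac{\mathrm I(\theta;\mathcal V)+\ln2}{3n/8}\le\frac12 .$$
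Hence $\mathbb E\|\theta-\mu_{\rm end}\|^2\ge1/8$.

Now compare the player with the fixed action $\theta$. The additive constants cancel, and $\|v\|$ never increases. Blocks with an alarm contain at most $2d/\tau^2\le2T/L^2$ rounds. By Lemma 3(a), the expected regret is at least
$$\alpha\kappa T\Big(\frac18-\frac1{16}-\frac C{L^2}\Big)\ge\frac{\alpha\kappa T}{32}.$$

Finally, replace any additive constant of magnitude above $L^3-1$ by $0$. This changes the game with probability at most $CTe^{-L^{3/2}/C}$. The regret is always at most $C\alpha T$ in absolute value, so its expectation remains at least $\alpha\kappa T/64$. After division by $L^3$, the losses satisfy Assumption 1. The theorem follows because
$$\alpha\tau T=\min\Big\{\frac{LT}{4\sqrt n},\ \max\Big\{\frac{n^{3/2}\sqrt T}{L^{5/2}},\ \frac{n^2\sqrt{dT/S}}{L^{7/2}}\Big\}\Big\}.\qquad\square$$

### 4.2 Proof of Lemma 4

Condition on $\mathcal V_m$ and drop the index $m$. This fixes $\mu$, the player's initial state, and the values arriving during the block. Write $x$ for the block's action sequence and $x_{<t}$ for its part before round $t$.

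Define $\pi_t,Q_t,\Phi_t,F_t$ and the probes in all rounds of the block, including those after an alarm. No value generated in this block arrives before it ends. Therefore $(x,x',x'',\sigma)$ is independent of $\theta$.

Let $\bar v=\mathbb E v$. Denote by $k_t$, $k_t^v$ and $\bar k_t$ the kernels of Lemma 2 for $\pi_t$ and the functions $\alpha F_t$, $\alpha F_t^v$ and $\alpha F_t^{\bar v}$. The last of these does not depend on $\theta$.

**Step 1: removing the part of the feedback that ignores $\theta$.** The observed value can reveal much about the action through the large function $h$. We isolate this effect with a coin toss, which plays the role of the common randomness in Hadar et al. (2019). Write
$$k_t=\tfrac12(2\bar k_t-\gamma)+\tfrac12(\gamma+2k_t-2\bar k_t).$$
Both expressions in parentheses are probability densities, by Lemma 2(a).

In every round, toss a fair coin. On heads, draw $\xi_t$ from the first density at $x_t$. On tails, put $\xi_t=*$ and draw $o_t$ from the second. In an active round, the number drawn serves as the loss value.

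Let $\mathcal T$ be the set of active rounds with tails, which is determined by $(a,\xi)$. Then $O$ can be generated from $(a,\xi,o_{\mathcal T})$ and independent noise. The tuple $(x,x',x'',\sigma,\xi)$ is independent of $\theta$, and together with $j$ it determines $a$. Hence
$$\mathrm I(\theta;a,\sigma,O)\le\mathrm H(j)+\mathrm I(\theta;o_{\mathcal T}\mid a,\sigma,\xi).\tag{5}$$

**Step 2: what the state remembers.** Let $q_t$ be the law of $x_t$ given $(\sigma,\xi,x_{<t})$. Let $q_t^+$ be its law given $(\theta,a,\sigma,\xi,x_{<t})$. By independence of $\theta$ and the chain rule,
$$\sum_t\mathbb E\,\mathrm{KL}(q_t^+\|q_t)=\mathrm I(x;a\mid\theta,\sigma,\xi)\le\mathrm H(a).\tag{6}$$

Extend $\bar P$ to $(x,\xi)$ by generating $\xi$ as in Step 1. By Lemma 2(a), the $\bar P$-law of $\xi_t$ given $(x_{<t},\xi_{<t})$ is always the equal mixture of $*$ and $\gamma$. Consequently, under $\bar P$, the law of $x_t$ given $(\xi,x_{<t})$ depends on $\xi$ only through $\xi_t$. It equals $\pi_t$ when $\xi_t=*$.

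The true law $P$ of $(x,\xi)$ satisfies $P\le2^S\bar P$, and $\sigma$ has $S$ bits. Thus
$$\mathbb E\,\mathrm{KL}(P_{x|\sigma,\xi}\|\bar P_{x|\xi})=\mathrm I(x;\sigma|\xi)+\mathbb E\,\mathrm{KL}(P_{x|\xi}\|\bar P_{x|\xi})\le2S.$$
Expanding the left side by the chain rule and keeping only the tails rounds gives
$$\sum_t\mathbb E\big[\mathbf 1\{\xi_t=*\}\,\mathrm{KL}(q_t\|\pi_t)\big]\le2S.\tag{7}$$

**Step 3: what the remaining values reveal.** Condition on $(\theta,a,\sigma,\xi,x_{<t})$ and the earlier tails values. Those values were generated from $(\theta,\xi,x_{<t})$ and independent randomness, so $x_t$ has law $q_t^+$. For $t\in\mathcal T$, the value $o_t$ therefore has density $\gamma+2\mathbb E_{q_t^+}[k_t-\bar k_t]$.

Compare the law of $o_{\mathcal T}$ with independent draws from $\gamma$. The chain rule, convexity of relative entropy, and $\mathrm{KL}\le\chi^2$ give
$$\mathrm I(\theta;o_{\mathcal T}\mid a,\sigma,\xi)\le4\,\mathbb E\sum_{t\in\mathcal T}\int\frac{\big(\mathbb E_{q_t^+}[k_t-\bar k_t]\big)^2}\gamma .\tag{8}$$
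Decompose
$$\mathbb E_{q_t^+}[k_t-\bar k_t]=\mathbb E_{q_t}[k_t^v-\bar k_t]+(\mathbb E_{q_t^+}-\mathbb E_{q_t})[k_t^v-\bar k_t]+\mathbb E_{q_t^+}[k_t-k_t^v].$$
At the cost of a factor $3$, we bound the contributions of these terms to (8) separately. Note that
$$\alpha F_t^v-\alpha F_t^{\bar v}=\langle\Phi_t,w\rangle,\qquad w=-\alpha\delta\kappa(v-\bar v),\qquad\|w\|\le C\alpha\tau^2 .$$

*First term.* Enlarge $\mathcal T$ to all tails rounds and apply Lemma 2(c). The objects $\xi,q_t,\pi_t,\Phi_t$ are independent of $\theta$, and (4) gives $\mathbb E[ww^\top]\preceq C\alpha^2\tau^6I$. Also $\|w\|^4\le C\alpha^2\tau^8$. By (7), the contribution is at most
$$C\alpha^2\tau^6\,\mathbb E\sum_{t:\xi_t=*}\min\{1,\tau^2\mathrm{KL}(q_t\|\pi_t)\}\le C\alpha^2\tau^6\min\{d,\tau^2S\}.$$

*Second term.* Lemma 2(b) gives $|k_t^v-\bar k_t|\le C\tau^2\gamma$. By Pinsker's inequality and (6), the contribution is at most $C\tau^4\mathrm H(a)$.

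*Third term.* Since $Q_t$ preserves $\pi_t$, Lemmas 2(b) and 3(b) give $|k_t-k_t^v|(o|z)\le C\gamma(o)\varepsilon_t(z)$, where
$$\varepsilon_t(z)=\mathbf 1\{z\notin\mathcal G\}+\pi_t(\mathcal G^c)+Q_t(z,\mathcal G^c)\le3.$$
By the tower property, the contribution is at most $C\,\mathbb E\sum_{t\text{ active}}\varepsilon_t(x_t)$. Given $\theta$, the past and $x_t$, an active round raises an alarm with probability at least $\varepsilon_t(x_t)/3$. A block has at most one alarm, so the contribution is at most $C\Pr(j\ne\emptyset)$.

Substituting the three bounds into (8) and (5) proves the lemma. $\square$

## 5 Conclusion and future work

For long horizons and at least nearly quadratic memory, we have determined the minimax regret of delayed BCO against adaptive adversaries, up to logarithmic factors. The optimal use of the memory is to store a random sample of the pending queries. For $d\ge n$, decoupling delay from bandit feedback takes $\widetilde\Theta(\min\{nd,n^4\})$ bits.

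Our bounds do not settle the cases $S<n^2L^4$ or $\Lambda\gg T/\sqrt n$. They also use the maximum delay rather than the whole delay sequence. Finally, our adversary is computationally unbounded. It would be interesting to know whether cryptographic assumptions are necessary, or sufficient, to avoid the tradeoff against efficient adversaries.

## References

- A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
- A. Bakhtiari, T. Lattimore, C. Szepesvári. Thompson sampling for bandit convex optimisation. COLT, 2025.
- I. Bistritz, Z. Zhou, X. Chen, N. Bambos, J. Blanchet. No weighted-regret learning in adversarial bandits with delays. JMLR, 2022.
- M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720, 2024.
- S. Bubeck, R. Eldan, Y. T. Lee. Kernel-based methods for bandit convex optimization. JACM, 2021.
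- A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA, 2005.
- H. Fokkema, D. van der Hoeven, T. Lattimore, J. Mayo. Online Newton method for bandit convex optimisation. COLT, 2024.
- U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC, 2019.
- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
- L. He, L. Zhang. Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942, 2026.
- A. Héliou, P. Mertikopoulos, Z. Zhou. Gradient-free online learning in continuous games with delayed rewards. ICML, 2020.
- Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT, 2021.
- A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.
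- M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827, 2026.
- mt0-svg. Optimal regret for adversarial bandit convex optimisation in polynomial time. Zenodo, doi:10.5281/zenodo.24115413, 2026.
- A. Neyman, D. Okada. Repeated games with bounded entropy. Games and Economic Behavior, 2000.
- B. Peng, A. Rubinstein. Near optimal memory-regret tradeoff for online learning. arXiv:2303.01673, 2023.
- N. Rajaraman, Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.
- A. Ryabchenko, I. Attias, D. M. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634, 2026a.
- A. Ryabchenko, I. Attias, D. M. Roy. Capacity-constrained online convex optimization with delayed feedback. arXiv:2606.11711, 2026b.
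- Y. Wan, C. Yao, M. Song, L. Zhang. Improved regret for bandit convex optimization with delayed feedback. arXiv:2402.09152, 2024.
- M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. IEEE Transactions on Information Theory, 2002.
- A. Xiang, Y. Yang, Y. Shen. Beyond peak backlog: conditional energy and temporal geometry in capacity-constrained delayed bandit optimization. arXiv:2608.16216, 2026.

## A Proof of Lemma 1

The map $(x,s)\mapsto sf_t(x/s)+3(s-1)$ is convex on the convex set $\{s\ge c(x)\}$. It is $1$-Lipschitz in $x$, and its slopes in $s$ lie in $[1,5]$. Its minimum over $s$ is therefore $\tilde f_t(x)$, which is convex and $6$-Lipschitz. The other claims follow from
$$\tilde f_t(x)-f_t(x/c(x))=(c(x)-1)\big(f_t(x/c(x))+3\big).\qquad\square$$

## B Proof of Lemma 2

**The density.** We use the classical infinite-product construction of a rapidly decaying band-limited function. Let
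$$\chi(o)=\frac{\sin(3o/2)}{\pi o}\prod_{j\ge1}\frac{\sin(c_jo)}{c_jo},\qquad c_j=j^{-3/2}/6,$$
where, in this formula only, $\pi$ is the circle constant. Since $\sum_jc_j<1/2$, the Fourier transform of $\chi$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For large $|o|$, at least $|o|^{2/3}/C$ factors have magnitude at most $1/2$. Hence $|\chi(o)|+|\chi'(o)|\le Ce^{-|o|^{2/3}/C}$.

Let $\omega(o)=e^{-\sqrt{|o|}}$ and $\gamma_0=\omega*\chi(\cdot/4)^2$. The inequalities
$$e^{-\sqrt{|z|}}\le\omega(o-z)/\omega(o)\le e^{\sqrt{|z|}}$$
show that $\omega/C\le\gamma_0\le C\omega$ and $|\chi'|*\omega\le C\omega$.

The Fourier transform of $\gamma_0$ is supported in $[-1,1]$, so $\gamma_0^{(j)}=(\chi')^{*j}*\gamma_0$. Therefore $|\gamma_0^{(j)}|\le C^j\gamma_0$. Dilating by a constant and normalizing gives a density $\gamma$ with the required tails and
$$|\gamma^{(j)}|\le10^{-j}\gamma\qquad\text{for all }j\ge0.$$

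**Deconvolution.** Consider the Banach space of smooth functions with finite norm
$$\|\varphi\|_*=\sup_{j\ge0}\sup_o\frac{10^j|\varphi^{(j)}(o)|}{\gamma(o)}.$$
We have $\|\gamma\|_*=1$, and differentiation $\partial$ has operator norm at most $1/10$. By Taylor's theorem, $e^{-z\partial}$ is translation by $z$.

Put $M_f=\mathbb E_\pi e^{-f(X)\partial}$. Both $M_f$ and $e^{-f(x)\partial}$ are within $e^{1/10}-1<1/9$ of the identity. Define $\nu_f=M_f^{-1}\gamma$. Then $\|\nu_f-\gamma\|_*\le1/8$, so $0\le\nu_f\le2\gamma$. Since $M_f$ preserves integrals, $\nu_f$ is a density. Moreover,
$$k_f(\cdot|x)=e^{-f(x)\partial}M_f^{-1}\gamma,\qquad k_f(\cdot|x)-\gamma=(e^{-f(x)\partial}-M_f)M_f^{-1}\gamma.$$
The first expression averages to $\gamma$ under $\pi$. The second has norm at most $\frac29\cdot\frac98=\frac14$. This proves (a).

**Perturbation.** Let $\Delta=f'-f$. The derivative of $k_f(\cdot|x)$ in direction $\Delta$ is
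$$D_f[\Delta](x)=-\Delta(x)\,\partial e^{-f(x)\partial}M_f^{-1}\gamma+e^{-f(x)\partial}M_f^{-2}\,\mathbb E_\pi\big[\Delta(X)\,\partial e^{-f(X)\partial}\big]\gamma.$$
Its norm is at most $C(|\Delta(x)|+\mathbb E_\pi|\Delta|)$. Integrating along the segment from $f$ to $f'$ proves (b).

Differentiating once more shows that the remainder $k_{f'}-k_f-D_f[\Delta]$ has norm at most $C\|\Delta\|_\infty^2$. By (a), both the derivative and the remainder have mean zero under $\pi$.

For (c), define $b_q(o)$ by
$$\langle b_q(o),w\rangle=\mathbb E_{X\sim q}\,D_f[\langle\Phi,w\rangle](X)(o)/\gamma(o).$$
For a unit vector $w$, the integrand is centered under $\pi$. It is bounded both by $C$ and by $C(|\langle\Phi(X),w\rangle|+\kappa)$, so it is $C\kappa$-subgaussian under $\pi$. The Donsker–Varadhan inequality bounds its mean under $q$ by $C\kappa\sqrt{\mathrm{KL}(q\|\pi)}$. This gives the bound on $\|b_q(o)\|$. Pinsker's inequality applied to the centered remainder gives the other bound. $\square$

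## C Proof of Lemma 3

In this proof, the constants $C$ do not depend on $K$. Let $g(u)=\varsigma(\|u\|)u$, where $\varsigma$ is a fixed smooth $[0,1]$-valued function equal to $1$ on $[0,1/2]$ and to $0$ on $[3/4,\infty)$. Then $\|g\|\le1$, and the first two derivatives of $g$ have operator norm at most $C$. Write $u=(x-\mu)/\delta$ and $G(x)=g(u)$.

**The features.** Let $Z\sim N(0,\kappa^2I)$. For $y\in\mathbb R^n$, let $\pi^y$ be $\pi$ reweighted by $\exp(-\|y-G(\cdot)\|^2/(2\kappa^2))$ and normalized. Define
$$Q(x,\cdot)=\mathbb E_Z\,\pi^{G(x)+Z},\qquad\Phi(x)=G(x)-\int G\,dQ(x,\cdot).$$
The kernel $Q$ adds Gaussian noise and resamples from the posterior, as in the proximal sampler of Lee et al. (2021).

Draw $X\sim\pi$, put $Y=G(X)+Z$, and draw $X''\sim\pi^Y$. The pairs $(X,Y)$ and $(X'',Y)$ have the same law. Thus $Q$ preserves $\pi$, and $Y-G(X'')\sim N(0,\kappa^2I)$. Since $\Phi(X)=\mathbb E[Y-G(X'')\mid X]$, Jensen's inequality gives the exponential bound in (2). The bound $\|\Phi\|\le2$ is immediate.

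**A convex perturbation.** Define
$$\psi(y)=\mathbb E_Z\int_{\mathcal G}\langle G,v\rangle\,d\pi^{y+Z},\qquad \phi(u)=\langle g(u),v\rangle-\psi(g(u)),$$
$$F^\circ(x)=\delta\big(h(u)-\kappa\phi(u)\big).$$
On $\mathcal G$ we have $|\langle G,v\rangle|\le\tau$. So $\psi$ is the Gaussian smoothing of a function bounded by $\tau$, and
$$\|\nabla\psi\|\le\tau/\kappa=1/K,\qquad\|\nabla^2\psi\|\le2\tau/\kappa^2.$$
It follows that $|\phi|\le2$, $\|\nabla\phi\|\le C$, and $\kappa\|\nabla^2\phi\|\le C(\kappa+1/K)\le1$ for large $K$.

The Hessian of $h$ is $I$ on $\|u\|<1$, and $\phi$ is constant on $\|u\|\ge3/4$. Hence $F^\circ$ is convex. It is also $2$-Lipschitz. Comparing the definitions gives
$$|F^\circ(x)-F^v(x)|\le\delta\kappa\,Q(x,\mathcal G^c).\tag{9}$$

**Hiding the minimizer.** Let $F$ be the supremum of the tangent planes of $F^\circ$ at points of $\mathcal G$. Then $F$ is convex and $2$-Lipschitz, $F\le F^\circ$ everywhere, and $F=F^\circ$ on $\mathcal G$.

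The tangent plane at $\mu\in\mathcal G$ shows that $F\ge-C\kappa$ on $\mathcal B$. Since $\|x-\mu\|\le3$ on $\mathcal B$, all of $F,F^\circ,F^v$ are bounded by $4$ there. Together with (9), this proves (b).

For $x\in\mathcal G$, the tangent plane at $x$ takes at $\mu+v$ the value
$$-\frac\delta2\min\{\|u\|,1\}^2+\langle\nabla h(u),v\rangle-\kappa\langle\nabla\phi(u),v\rangle-\delta\kappa\big(\phi(u)-\langle\nabla\phi(u),u\rangle\big).$$
The second term is at most $\tau=\kappa/K$, and the last is at most $C\delta\kappa\le C\kappa/K$. There are two cases.

- If $\|u\|\le1/2$, then $\nabla\phi=v-\nabla\psi$, so the third term is at most $-\kappa\|v\|^2+\kappa/K$.
- If $\|u\|>1/2$, the whole expression is at most $-K\kappa/8+C\kappa\le-\kappa$.

Therefore $F(\mu+v)\le-\kappa\|v\|^2+C\kappa/K$. On $\mathcal G$ we have $F\ge-2\delta\kappa\ge-2\kappa/K$. Taking $K$ large proves (a). $\square$

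## D Proof of Theorem 2

We may assume $\rho\le T$, since the regret is at most $2T$. Then $Tp\ge n^3L^{10}$. Also $dp\ge1$. We first use exact arithmetic, and treat storage and rounding in Step 5.

Fix one copy. An *epoch* consists of its blocks between two initializations. Number the blocks of an epoch $i=1,2,\dots$, with parameters $y_i,\Sigma_i$. Let $\hat V_i,\hat\ell_i,\hat A_i$ include all contributions of the first $i$ blocks, and set $\hat g_t=0$ and $\hat H_t=0$ for rounds that are not stored.

Let $\mathbb E_t$ condition on the past and on $f_t$. Gaussian integration by parts gives, for $t$ in block $i$,
$$g_t:=\mathbb E_t\hat g_t=\mathbb E_t\nabla\tilde f_t(z_t),\qquad H_t:=\mathbb E_t\hat H_t=\mathbb E_t[\nabla\tilde f_t(z_t)u_t^\top]\Sigma_i^{-1/2}.$$
The matrix $H_t$ is the Hessian of a smoothed convex function, so $H_t\succeq0$. Define $V_i,\ell_i,A_i$ by using $g_t,H_t$ in place of their estimates.

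The functions $V_i\ge\rho$ are nondecreasing in $i$. Each is the squared norm of an affine map whose linear part has Gram matrix $A_i$. Therefore
$$\big|\sqrt{V_i(x)}-\sqrt{V_i(x')}\big|\le\|x-x'\|_{A_i}\le\sqrt{V_i(x)}+\sqrt{V_i(x')}.\tag{10}$$

**Step 1: concentration.** Let $\hat G_i$ be the sum of $\hat g_t$ over block $i$. We claim that, with probability at least $1-1/(4T)$, every epoch satisfies
$$|\hat V_i(x)-V_i(x)|+|\hat\ell_i(x)-\ell_i(x)|\le V_i(x)/100\quad\text{for all }i\text{ and }x,\tag{11}$$
$$\sum_i\|\hat G_i\|^2_{A_{i-1}^{-1}}\le\rho/2.\tag{12}$$
Letting $\|x\|\to\infty$ in (11) gives $0.99A_i\preceq\hat A_i\preceq1.01A_i$.

Call a block *regular* if (11) holds at all earlier indices of its epoch. This is determined before the block starts. In a regular block, the restart rule gives $V_{i-1}(y_i)\le31\rho$. Hence $\|y_i\|\le6$ and $\|\Sigma_i\|\le2/r^2$, and (10) gives
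$$\|x-y_i\|^2_{\Sigma_i^{-1}}\le C\eta V_{i-1}(x).\tag{13}$$

The formula for $H_t$ gives $\|\Sigma_i^{1/2}H_t\Sigma_i^{1/2}\|\le C/r$, so $A_i-A_{i-1}\preceq\frac{Cd}{L\rho}A_{i-1}$. It also gives $\|H_t\|\le6\|\Sigma_i^{-1/2}\|$, so $\|A_i\|\le\rho+CT\sqrt{\eta\|A_i\|}$. Since $\rho\ge d$, we obtain
$$A_i\preceq2A_{i-1},\qquad\|A_i\|\le e^{CL}.\tag{14}$$

In the analysis, multiply each estimate by $\mathbf 1\{\|u_t\|\le r\}$. The probability that this changes any estimate, and the total bias it introduces in the coefficients, are at most $e^{CL-r^2/C}$. When $\|u_t\|\le r$, we have $|\tilde f_t(z_t)|\le C$.

Fix $x$ and a level $b\ge\rho$, and keep only the increments from regular blocks with $V_{i-1}(x)\le b$. By (13), each increment of $\hat\ell(x)$ or $\hat V(x)$ is $1/p$ times the product of an independent Bernoulli$(p)$ variable and a variable of conditional subexponential norm at most
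$$C\big(\sqrt{\eta b}+\lambda\eta b\big)\le Crb/\rho .$$
By the martingale Bernstein inequality, with failure probability at most $4e^{-z}$, all centered partial sums are bounded by
$$\frac{Crb}\rho\Big(\sqrt{\frac{Tz}p}+\frac zp\Big).$$
For $z=CnL$, this is at most $Cb/L$.

After division by $1+\|x\|^2$, the polynomials in (11) are $e^{CL}$-Lipschitz functions of the unit vector $(x,1)/\sqrt{1+\|x\|^2}$, and $V_i$ takes values in $[\rho,e^{CL}]$. It thus suffices to consider a net of $e^{CnL}$ points and $CL$ dyadic levels for each point. Take a union bound over these and over the first block of the epoch. Choosing $b\in[V_i(x),2V_i(x)]$ proves (11) for every regular block. By induction, all blocks are regular.

Applying the same inequality to each coordinate within one block, with $z=L$, gives
$$\Big\|\hat G_i-\sum_{t\in\text{block }i}g_t\Big\|_{\Sigma_i}^2\le CndL^2/p .$$
Since $\|g_t\|\le6$, the sum in (12) is at most $72dT/\rho+C\eta nTL^2/p\le\rho/2$. This proves the claim. We work on this event from now on.

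**Step 2: a point close to all centers of an epoch.** Let $m$ be the last block of an epoch. Put $\hat\Psi_i=\hat V_i/2+\hat\ell_i$ and $\Psi=V_m/2+\ell_m$. Since $y_i$ minimizes $\hat\Psi_{i-1}$,
$$\hat\Psi_i(x)=\min\hat\Psi_{i-1}+\langle\hat G_i,x-y_i\rangle+\tfrac12\|x-y_i\|^2_{\hat A_i}.$$
We have $\min\hat\Psi_0=\rho/2$ and $\hat A_i\succeq0.99A_{i-1}$, so (12) gives $\min\hat\Psi_m\ge0$.

It also shows that the minimizer $y^+$ of $\hat\Psi_m$ satisfies $\|y^+-y_m\|_{A_m}^2\le\rho$. Since $V_m(y_m)=V_{m-1}(y_m)\le31\rho$, inequality (10) gives $V_m(y^+)\le C\rho$.

Let $\bar y$ minimize $\Psi$. By (11),
$$\tfrac12\|\bar y-y^+\|_{A_m}^2=\Psi(y^+)-\Psi(\bar y)\le\big(V_m(y^+)+V_m(\bar y)\big)/100.$$
By (10), the numbers $V_m(\bar y)$ and $V_m(y^+)$ then differ by a factor of at most $1.8$. Consequently,
$$\hat V_m(y^+)/2\le V_m(\bar y)\le C\rho,\qquad\Psi(\bar y)\ge-V_m(\bar y)/100.\tag{15}$$
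By (13), $\lambda\|\bar y-y_i\|_{\Sigma_i^{-1}}\le C/L$ for every $i\le m$.

**Step 3: a lower bound on each loss.** This step is a form of the regret-switching lemma of Bakhtiari et al. (2026). Fix $x\in\mathcal B$ and a round $t$ in block $i$. Let
$$D(x)=\tilde f_t(x)-\tilde f_t(z_t)-\langle\nabla\tilde f_t(z_t),x-z_t\rangle\ge0,\qquad W=\lambda\langle\Sigma_i^{-1/2}(\bar y-y_i),u_t\rangle.$$
The variable $W$ is Gaussian with standard deviation at most $C/L$. In the expectations below, $\bar y$ is held fixed; the resulting inequality holds for every point satisfying the bound at the end of Step 2.

The formulas for $g_t$ and $H_t$ give
$$\mathbb E_tD(x)=f_t(x)-\mathbb E_t\tilde f_t(z_t)-\langle g_t,x-y_i\rangle+\mathrm{tr}(H_t\Sigma_i),$$
$$\mathbb E_t[WD(x)]=\mathbb E_t[WD(y_i)]-\lambda\langle H_t(\bar y-y_i),x-y_i\rangle.$$
Jensen's inequality gives $\mathbb E_tD(y_i)\le\mathrm{tr}(H_t\Sigma_i)$.

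On $\{|W|\le1\}$ we have $(1+W)D(x)\ge0$ and $WD(y_i)\le D(y_i)$. The complementary event contributes at most $Ce^{-L^2/C}\le1/T$ to these expectations. Therefore
$$\mathbb E_t\tilde f_t(z_t)-f_t(x)\le-\langle g_t+\lambda H_t(\bar y-y_i),x-y_i\rangle+2\,\mathrm{tr}(H_t\Sigma_i)+1/T.\tag{16}$$

**Step 4: summing over epochs.** By (14), the traces in one epoch sum to at most
$$\frac C{\eta\lambda}\sum_i\mathrm{tr}\big(A_{i-1}^{-1}(A_i-A_{i-1})\big)\le\frac C{\eta\lambda}\ln\frac{\det A_m}{\det A_0}\le\frac{C\rho}L .$$

Write $x-y_i=(x-\bar y)+(\bar y-y_i)$ and use $\nabla\Psi(\bar y)=0$. The inner-product terms in (16) then sum to
$$\rho\langle\bar y,x\rangle+\rho-\Psi(\bar y)-V_m(\bar y)/2.$$
Since $\rho\langle\bar y,x\rangle\le\rho+V_m(\bar y)/4$, inequality (15) yields
$$\sum_{t\in\text{epoch}}\big(\mathbb E_t\tilde f_t(z_t)-f_t(x)\big)\le3\rho-V_m(\bar y)/5\qquad\text{for all }x\in\mathcal B.$$

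An epoch that ends in a restart has $\hat V_m(y^+)>30\rho$, because (11) excludes the other restart condition. By (15), its contribution is nonpositive. The last epoch contributes at most $3\rho$.

These bounds hold for all comparators simultaneously, so they apply to the best action in hindsight. Adding the two copies, using Lemma 1, and accounting for the failure events gives $\mathbb E[\mathrm{Reg}(T)]\le6\rho+C$.

**Step 5: storage and rounding.** Each copy keeps the coefficients of $\hat V$ and $\hat\ell$, and a frozen set of coefficients from which it recomputes $y$ and $\Sigma$. This takes $O(n^2)$ numbers. By the Chernoff bound, a block stores more than $2pd+L$ records with probability at most $e^{-L}$. Records from at most two blocks are present at any time.

Round all stored numbers to a dyadic grid of mesh about $e^{-L^2}$. In regular blocks with $\|u_t\|\le r$, all coefficients are at most $e^{CL}$ and $\hat A\succeq\rho I/2$. Rounding therefore changes the coefficients of each update by at most $e^{CL-L^2}$. Apply the proof to the parameters actually used by the rounded algorithm. These errors enter only (11) and the recursion in Step 2, where the slack in the constants absorbs them.

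Each number takes $CL^2$ bits, so the total storage is at most
$$Cn^2L^2+CnL^2(pd+L)\le CS/L\le S.$$
Overflow has probability $O(1/T)$ and adds $O(1)$ to the expected regret. Substituting $p$ into $\rho$ proves the theorem. $\square$
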